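\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathrm{PR}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Connectivity Rank and the Largest Dimension of Activity\\ in Nonlinear Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field theory predicts that a nonlinear network with random low-rank couplings generates activity whose dimension is proportional to the rank. Here, we ask how far structured couplings can exceed this prediction. We study autonomous networks of $N$ neurons with an odd sigmoid and couplings of rank $M$, measuring dimension by the participation ratio of the activations. If the left modes are Gaussian and $M/N\to0$, no choice of right modes gives more than $(\pi^2/4+o(1))M$ dimensions, and the constant is sharp. For arbitrary couplings, the dimension is $\mathcal O(M^3)$, independently of $N$, provided the mean-square activation is bounded below. Our main result is a family of networks with $M\le N^{1/2.001}$ whose activity fills $(1-o(1))N$ dimensions. These networks have designed, unbounded weights and quasiperiodic dynamics. Exactly uncorrelated activity of order-one variance requires rank of order $\sqrt N$ or more, so activity of asymptotically full dimension is possible at a rank polynomially below that limit. The largest dimension thus grows as a power of the rank between $2.001$ and $3$; we do not determine the exact exponent.
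\end{abstract}

\maketitle

\section{Introduction}

A neural circuit whose coupling matrix has rank $M$ communicates through $M$ collective signals. In a linear network, this confines activity to $M$ dimensions. In a nonlinear network, only the preactivations are so confined, and the activations can spread into further directions. Because connectomes describe couplings while recordings describe activations, relating the two requires knowing how large this expansion can be.

For random couplings, the expansion is modest. Clark, Abbott, and Litwin-Kumar \cite{clark2023} computed the dimension of chaotic activity under independent couplings, and later work described the full covariance matrix \cite{clark2026}. Clark, Marschall, van Meegen, and Litwin-Kumar \cite{source} introduced the random-mode model, $\bm J=\sum_{a=1}^M D_a\bm\ell_a\bm r_a^T$. At low effective rank, they found that the dimension of activity is the effective rank times a factor $K^\phi(g_{\rm eff})$, which saturates near $0.2$ at strong coupling. They also showed that overlaps between left and right modes change the dimension, and pointed to richer overlaps and learned couplings as next steps.

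\subsection{How much activity can a given rank support?}

Several results bear on what such structure could achieve. Low-rank networks can approximate general latent dynamics \cite{beiran}, and low dimensional latent dynamics can produce activity of high linear embedding dimension \cite{schmutz}. These results do not determine how large the participation ratio can be at a given rank.

The closest results come from communication complexity. Saturated activations are the signs of a rank-$M$ matrix, so they form a matrix of \emph{sign rank} at most $M$. Tensor powers give $N\times N$ Hadamard matrices of sign rank at most $N^{\log_4 3}$ \cite{amy}, corresponding to about $M^{1.26}$ uncorrelated neurons. Forster's theorem \cite{forster} shows that no construction based on exactly uncorrelated signs can pass $M^2$. Sherstov \cite{sherstov} proved a quadratic limit that also allows pairwise correlations up to $1/N$. Activity of full dimension tolerates larger correlations, of root-mean-square size $o(1/\sqrt N)$. We show that this tolerance is enough to break the quadratic limit.

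This paper makes three contributions.
\begin{enumerate}
\item \emph{The best linear law for Gaussian left modes.} For $M\ll N$, arbitrary right modes can raise the proportionality factor to $\pi^2/4$ and no further (Sec.~\ref{sec:gauss}).
\item \emph{A cubic ceiling for all couplings.} At order-one mean-square activation, the dimension is $\mathcal O(M^3)$ (Sec.~\ref{sec:cubic}).
\item \emph{Networks that pass the quadratic limit.} With unrestricted weights, activity of asymptotically full dimension occurs at rank $N^{1/2.001}$ (Sec.~\ref{sec:main}). This is the main result.
\end{enumerate}
Proofs are given in the appendices. None uses a mean-field approximation.

\section{Network model and summary statistics}

We use the dynamics and nonlinearity of Ref.~\cite{source},
\begin{equation}
(1+\partial_t)\bm x=\bm J\phi(\bm x),\qquad \phi(x)=\operatorname{erf}(\sqrt\pi x/2),
\label{eq:eom}
\end{equation}
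with $\operatorname{rank}\bm J\le M$. Our upper bounds need only that $\phi$ is odd, increasing, bounded by one, and concave on $[0,\infty)$.

Let $\bm C=\avg{\phi(\bm x)\phi(\bm x)^T}$, where the brackets denote a long-time average along a trajectory. If this average does not converge, any subsequential limit may be used. We assume $\bm C\ne0$. The mean-square activation and the dimension of activity are
\begin{equation}
C^\phi(0)=\frac{\tr\bm C}{N},\qquad \D=N\,\PR^\phi=\frac{(\tr\bm C)^2}{\|\bm C\|_F^2}.
\end{equation}

The component of $\bm x$ orthogonal to the column space $V$ of $\bm J$ decays as $e^{-t}$. Time averages are therefore averages over states $\bm x\in V$. Both of our upper bounds find an $M$-dimensional subspace holding a definite share of the variance. If $\bm\Pi$ is an orthogonal projector of rank at most $M$, then $\tr\bm\Pi\bm C\le\sqrt M\|\bm C\|_F$, so
\begin{equation}
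\tr\bm\Pi\bm C\ge f\tr\bm C\quad\Longrightarrow\quad\D\le M/f^2 .
\label{eq:proj}
\end{equation}

\section{Gaussian left modes}
\label{sec:gauss}

We first keep the left modes of the random-mode model and free everything else. Write $\bm J=\bm L\bm R^T$, absorbing the component strengths into $\bm R$. The right modes may depend on $\bm L$ in any way, for instance through training.

\begin{theorem}\label{thm:gauss}
Let $\bm L$ be an $N\times M$ matrix of independent, identically distributed, centered Gaussian entries.

(a) Suppose $N\to\infty$ and $M/N\to\alpha\in[0,2/\pi)$. With probability tending to one, simultaneously for all $\bm R$ and all trajectories,
\begin{equation}
\D\le\left[\left(\frac{1+\sqrt\alpha}{\sqrt{2/\pi}-\sqrt\alpha}\right)^{4}+o(1)\right]M .
\end{equation}
At $\alpha=0$, the factor is $\pi^2/4$.

(b) Fix $\epsilon>0$ and then a sufficiently large $M$. With probability tending to one as $N\to\infty$, some $\bm R$ produces a stable limit cycle on which $\D\ge(\pi^2/4-\epsilon)M$.
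\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Designed right modes can thus gain roughly an order of magnitude over random ones, but cannot change the linear scaling. Superlinear dimension requires structure in the left modes.

\section{A cubic ceiling for arbitrary couplings}
\label{sec:cubic}

For general left modes, $V$ may hold almost none of the variance of the activations. After suitably rescaling the neurons, however, it always holds a share of order $C^\phi(0)/M$.

\begin{theorem}\label{thm:cubic}
For every $N$, every $\bm J$ of rank at most $M$, and every trajectory,
\begin{equation}
\D\le\frac{16M^3}{C^\phi(0)^2},\qquad
\frac{\tr\bm C}{\lambda_{\max}(\bm C)}\le\frac{4M^2}{C^\phi(0)} .
\label{eq:cubic}
\end{equation}
\end{theorem}

The proof (Appendix~\ref{app:cubic}) adapts Forster's rescaling idea \cite{forster} to neurons that need not be saturated. Suppose $C^\phi(0)$ is of order one. By the first inequality, extensive dimension requires $M\gtrsim N^{1/3}$. By the second, a bounded covariance spectrum, and in particular a diagonal covariance, requires $M\gtrsim N^{1/2}$.

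\section{Full-dimensional activity below rank $\sqrt N$}
\label{sec:main}

\subsection{Statement of the result}

One might expect the quadratic bound in Eq.~\eqref{eq:cubic} to hold for $\D$ as well. It does not.

\begin{theorem}\label{thm:main}
For every sufficiently large $N$, there is a network \eqref{eq:eom} of rank $M\le N^{1/2.001}$ with an attracting invariant torus on which
\begin{equation}
C^\phi(0)=1-o(1),\qquad \PR^\phi=1-o(1).
\end{equation}
The same time averages hold on an open set of initial conditions. No bound is imposed on the weights.
\end{theorem}

The core of the proof is static. View activity as a kernel $A(\rho,\chi)$, whose row $\rho$ (a neuron) and column $\chi$ (a state) are independent random variables. With primes denoting independent copies, define the four-point norm
\begin{equation}
\|A\|_4^4=\E\left[A(\rho,\chi)\,\overline{A(\rho,\chi')}\;\overline{A(\rho',\chi)}\,A(\rho',\chi')\right].
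\label{eq:norm}
\end{equation}
This is the mean squared covariance of two random neurons, so a $\pm1$ kernel has dimension $\|A\|_4^{-4}$. As the Schatten 4-norm of an integral operator, $\|A\|_4$ obeys the triangle inequality and $\|A\|_4\le(\E|A|^2)^{1/2}$.

\begin{theorem}\label{thm:sign}
For arbitrarily large $M_0$, there are finite lists $\bm u_1,\dots,\bm u_T$ and $\bm v_1,\dots,\bm v_T$ in $\mathbb R^{M_0}$, with all $\bm u_i\cdot\bm v_t\neq0$, such that $A_{it}=\sgn(\bm u_i\cdot\bm v_t)$ satisfies
\begin{equation}
\|A\|_4^4\le M_0^{-2-1/750}
\end{equation}
under the uniform distributions on rows and columns.
\end{theorem}

Appendix~\ref{app:sign} proves Theorem~\ref{thm:sign}. Appendix~\ref{app:net} takes tensor powers of this pattern and builds an autonomous network that generates them.

\subsection{Interpreting the construction}

The pattern combines two components. The estimates in this subsection are only a guide to the proof.

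In the first component, neurons and states are vectors in $\mathbb C^n$ of nearly unit length, $z$ is their overlap, and the preactivation is $\re z^k$ with $k\gg n$. Its rank is $r\approx(ek/n)^n$. Its sign oscillates with frequency $k/|z|$, so weakly overlapping pairs generate many dimensions. Pairs with overlap $|z|\approx s$ have probability about $(1-s^2)^n$, and their contribution to $\|A\|_4^4$ is at most about
\begin{equation}
r^{-2}\,[\,4s^2(1-s^2)\,]^n .
\label{eq:guide}
\end{equation}
The bracket equals one at $s=1/\sqrt2$, which again gives a quadratic law. At every other overlap, it is smaller than one. The obstacle to a better estimate is therefore an exponentially rare set of strongly overlapping pairs.

The second component overwrites those pairs. We cover nearly all pairs with $s\ge5/8$ by $Q$ products of spherical caps, each cap having measure $\mu$. On each product, we add a much larger preactivation of rank about $r/Q$, whose signs have dimension quadratic in that rank. These patches contribute at most $Q^3\mu^4r^{-2}$. For overlaps above $1/2$, the caps can be chosen so that $Q^3\mu^4$ is exponentially small.

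The construction works because $1/2<1/\sqrt2$: the patches become efficient before the polynomial reaches its worst overlap. Both contributions are then exponentially smaller than $r^{-2}$.

\section{Discussion}

\subsection{Measures of dimension}

The participation ratio and the stable rank $\tr\bm C/\lambda_{\max}$ are often treated as close relatives. Their largest values scale with different powers of the connectivity rank. In the networks of Theorem~\ref{thm:main}, Eq.~\eqref{eq:cubic} forces $\lambda_{\max}$ to diverge as a power of $N$, even though $\PR^\phi\to1$. For inference from recordings, this means that within the model \eqref{eq:eom}, a measured dimension $\D$ certifies a rank of at least $[C^\phi(0)^2\D/16]^{1/3}$, but does not certify a rank of order $\sqrt\D$.

\subsection{Related constructions}

Alman and Williams \cite{aw} used polynomials of an inner product to reproduce most entries of a Hadamard matrix at low rank, and Bindua \textit{et al.}~\cite{bindua} applied this idea to approximate sign rank. Our first component shares their use of the concentration of overlaps. Those problems permit a set of incorrect entries, whereas the participation ratio counts every entry and can be dominated by the exceptional ones. Our caps are the locality-sensitive filters used in nearest-neighbor search \cite{bdgl}. The new steps are the estimate behind Eq.~\eqref{eq:guide} and the use of filters to replace the exceptional entries.

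\subsection{Limitations}

The margin above two is small, and we have not optimized it. The sizes needed are far beyond those of neural circuits. The networks have large weights, are quasiperiodic rather than chaotic, and are feedforward apart from a small bank of oscillators. They establish which bounds can follow from rank alone. Our upper bounds concern exact rank rather than effective rank, and assume no external input.

\section{Conclusion}

At low rank, the linear relation between rank and dimension in the random-mode model persists as an upper bound under any change of the right modes, with sharp constant $\pi^2/4$. Once the left modes are also structured, the largest dimension at order-one activity lies between $M^{2.001}$ and $\mathcal O(M^3)$. Finding the exact exponent remains open.

\appendix

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

Rescale $\bm L$ to have standard normal entries.

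\subsection{Upper bound}

Fix $\bm x\ne0$, put $y_i=|x_i|$, and let an overbar denote an average over neurons. On $(0,\infty)$, $\phi(y)$ increases and $\phi(y)/y$ decreases. Chebyshev's sum inequality, applied first with weights $y_i$ and then with uniform weights, gives
\[
\overline{\phi^2}\;\overline y\le\overline{y\phi}\;\overline\phi,\qquad
\overline\phi\;\overline y\le\overline{y\phi}.
\]
Hence $(\overline{y\phi})^2\ge\overline y^{\,2}\,\overline{\phi^2}$. Let $\bm\Pi$ project onto the column space of $\bm L$. For $\bm x$ in that space,
\[
|\bm\Pi\phi(\bm x)|^2\ge\frac{(\bm x\cdot\phi(\bm x))^2}{|\bm x|^2}\ge\frac{\|\bm x\|_1^2}{N|\bm x|^2}\,|\phi(\bm x)|^2 .
\]
Gordon's inequalities \cite{gordon} give
\[
\E\min_{|\bm\kappa|=1}\|\bm L\bm\kappa\|_1\ge N\sqrt{2/\pi}-\sqrt{NM},\qquad
\E\max_{|\bm\kappa|=1}|\bm L\bm\kappa|\le\sqrt N+\sqrt M .
\]
The minimum and maximum are $\sqrt N$-Lipschitz and $1$-Lipschitz in $\bm L$, respectively. By Gaussian concentration, with probability tending to one, Eq.~\eqref{eq:proj} applies with $f=(\sqrt{2/\pi}-\sqrt\alpha)^2/(1+\sqrt\alpha)^2-o(1)$. This proves (a).

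\subsection{Sharpness}

Draw $T=M^2$ independent uniform unit vectors $\bm v_t\in\mathbb R^M$. Since $\arcsin^2w\le w^2+2w^4$, some outcome satisfies
\begin{equation}
\frac1{T^2}\sum_{t,t'}\left(\frac2\pi\arcsin\bm v_t\cdot\bm v_{t'}\right)^2\le\frac4{\pi^2M}+\mathcal O(M^{-2}).
\label{eq:arcsin}
\end{equation}
Flipping signs, we may place these distinct vectors in an open half-space. For large $G$, draw a smooth embedded closed curve in that half-space through the points $G\bm v_t$. Choose a smooth vector field, supported near the curve, for which it is a hyperbolic attracting cycle. Set the speed so that nearly all of the period is divided equally among small neighborhoods of these points. Extend the field to an odd field $\bm F$.

The latent dynamics, with $\bm x=\bm L\bm\kappa$, are $\dot{\bm\kappa}=-\bm\kappa+\bm R^T\phi(\bm L\bm\kappa)$. An infinite sequence of Gaussian rows $\bm\ell$ is almost surely dense. On any ball about the origin, the $C^1$ closure of the span of the functions $\phi(\bm\ell\cdot\bm\kappa)$ then contains every odd power of every linear form, because all odd derivatives of $\phi$ at zero are nonzero. It thus contains all smooth odd functions. For large $N$, we can therefore choose $\bm R$ to make the latent field arbitrarily $C^1$-close to $\bm F$ (compare Ref.~\cite{beiran}). The cycle persists. It is stable in the full network because the directions orthogonal to the columns of $\bm L$ decay.

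Set $K(\bm\kappa,\bm\kappa')=\phi(\bm L\bm\kappa)\cdot\phi(\bm L\bm\kappa')/N$. Then $\D=\avg{K(\bm\kappa,\bm\kappa)}^2/\avg{K(\bm\kappa,\bm\kappa')^2}$, where the two states are sampled independently from the cycle. As $N\to\infty$, $K$ converges uniformly on compact sets to its expectation. At $(G\bm v,G\bm v')$, that expectation tends to $(2/\pi)\arcsin\bm v\cdot\bm v'$ as $G\to\infty$. Equation~\eqref{eq:arcsin} proves (b). \qed

\section{Proof of Theorem~\ref{thm:cubic}}
\label{app:cubic}

We use the coherence-reducing reweighting lemma of Cohen \textit{et al.}~\cite{cohen}: \emph{Let $V\subset\mathbb R^N$ be a subspace of dimension at most $M$, and let $u>0$. There is a diagonal matrix $\bm W$ with entries in $[0,1]$, at most $M/u$ of which differ from one, such that the orthogonal projector $\bm\Pi$ onto $\bm WV$ has $\Pi_{ii}\le u$ for all $i$.}

Write $c=C^\phi(0)$ and take $u=2M/(Nc)$, so that at most $Nc/2$ neurons are reweighted. For $\bm x\in V$, put $\bm y=\bm W\bm x$ and $K=\sqrt u\,|\bm y|$. Then $|y_i|\le\sqrt{\Pi_{ii}}\,|\bm y|\le K$ for every $i$. Monotonicity and concavity give, for $\bm y\ne0$,
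\[
\phi(\bm x)\cdot\bm y\ge\sum_i\phi(|y_i|)\,|y_i|\ge\frac{\phi(K)}K\,|\bm y|^2 .
\]
Therefore $|\bm\Pi\phi(\bm x)|^2\ge\phi(K)^2/u$, which also holds if $\bm y=0$.

Every neuron that is not reweighted has $|x_i|\le K$, so $|\phi(\bm x)|^2\le N\phi(K)^2+Nc/2$. Averaging yields $\avg{\phi(K)^2}\ge c/2$, and hence
\[
\tr\bm\Pi\bm C\ge\frac c{2u}=\frac c{4M}\tr\bm C .
\]
The first claim follows from Eq.~\eqref{eq:proj}, and the second from $\tr\bm\Pi\bm C\le M\lambda_{\max}$. \qed

\section{Proof of Theorem~\ref{thm:sign}}
\label{app:sign}

\subsection{Variables}

Let $n$ be large, and set
\begin{equation}
k=10^{12}n,\qquad\delta=10^{-3},\qquad\tau=2\sigma^2=10^{-9}/n,\qquad r=2\binom{k+n-1}{n-1}.
\end{equation}
Elementary binomial estimates give
\begin{equation}
10^{12(n-1)}\le r\le2e^{28.64n},\qquad r\,\Gamma(n)\le2k^n(1+10^{-12})^n .
\label{eq:r}
\end{equation}
We write $(\bm p,\bm q)=\sum_jp_j\bar q_j$ on $\mathbb C^n\cong\mathbb R^{2n}$. Let $\bm\xi,\bm\eta$ be uniform unit vectors and $\bm g,\bm h$ standard Gaussian vectors in $\mathbb R^{2n}$, all independent. A row carries $(\bm\xi,\bm g)$ and a column carries $(\bm\eta,\bm h)$. Define
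\[
\bm p=\bm\xi+\sigma\bm g,\qquad\bm q=\bm\eta+\sigma\bm h,\qquad z=(\bm p,\bm q),\qquad z_0=(\bm\xi,\bm\eta).
\]
The overwritten region will depend only on $\bm\xi$ and $\bm\eta$. Averaging over $\bm g$ and $\bm h$ will then produce cancellations regardless of the shape of that region.

We have $\Pr(|z_0|\ge s)=(1-s^2)^{n-1}$. Also, $z-z_0=\sigma(\bm g,\bm q)+\sigma(\bm\xi,\bm h)$. Given $\bm q$, the first term exceeds $\delta/2$ in modulus with probability $\exp[-\delta^2/(8\sigma^2|\bm q|^2)]=e^{-250n/|\bm q|^2}$. The second does so with probability $e^{-250n}$. Finally, $\Pr(|\bm q|>2)\le2^ne^{-1/(4\sigma^2)}$, since $\E e^{|\bm h|^2/4}=2^n$. Thus
\begin{equation}
\Pr(|z-z_0|>\delta)\le3e^{-62n}.
\label{eq:noise}
\end{equation}

\subsection{The polynomial component}

\begin{lemma}\label{lem:wave}
Let $E$ be any event determined by $\bm\xi$ and $\bm\eta$. For $\omega\in\mathbb C$ with $\lambda=|\omega|\ge k$,
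\[
\big\|1_E\,e^{i\re(\bar\omega z)}\big\|_4^4\le F_E(\lambda):=\tau^{-1}\Pr(E)\,\Gamma(n)^2(1+10^{-6})^n(2/\lambda)^{2n}.
\]
\end{lemma}

\begin{proof}
The four phases in Eq.~\eqref{eq:norm} multiply to $\exp[i\re\bar\omega(\bm p-\bm p',\bm q-\bm q')]$. After a rotation of the second vector, this is $e^{i\lambda\bm X\cdot\bm Y}$. Given $\bm\xi,\bm\xi',\bm\eta,\bm\eta'$, the vectors $\bm X,\bm Y\in\mathbb R^{2n}$ are independent Gaussians with covariance $\tau\bm I$, whose means have lengths $|\bm\xi-\bm\xi'|$ and $|\bm\eta-\bm\eta'|$. Integrating over $\bm X$ and completing the square in $\bm Y$ shows that the conditional expectation has modulus
\[
(1+\lambda^2\tau^2)^{-n}\,e^{-\beta|\bm\xi-\bm\xi'|^2-\beta|\bm\eta-\bm\eta'|^2},\qquad
\beta=\frac{\lambda^2\tau}{2(1+\lambda^2\tau^2)} .
\]
Bound three of the four indicators by one, keeping the one that depends on $(\bm\xi,\bm\eta)$. The result is at most $\Pr(E)(1+\lambda^2\tau^2)^{-n}I^2$, where $I=\E_{\bm\xi'}e^{-\beta|\bm\xi-\bm\xi'|^2}$ does not depend on $\bm\xi$. With $w=1-\re(\bm\xi,\bm\xi')$ and $w(2-w)\le 2w$,
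\[
I=\frac{\Gamma(n)}{\sqrt\pi\,\Gamma(n-\frac12)}\int_0^2[w(2-w)]^{n-3/2}e^{-2\beta w}dw\le\frac{\Gamma(n)}{2\sqrt\pi}\,\beta^{1/2-n}.
\]
Finally, $(1+\lambda^2\tau^2)^{-n}\beta^{-2n}=(2/\lambda)^{2n}[1+(\lambda\tau)^{-2}]^n$, while $\lambda\tau\ge10^3$ and $\beta\le1/(2\tau)$.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $E$ be as above and $0<R\le0.7$. Put $f_R(w)=\sgn(\re w^k)\,1_{|w|\le R}$ and $\lambda_0=(1-\delta)k/R$. For $n\ge5$,
\[
\|1_Ef_R(z)\|_4\le k^2F_E(\lambda_0)^{1/4}+\delta^{-1}k^2e^{-k\delta^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\hat f(\omega)=\int f_R(w)e^{-i\re(\bar\omega w)}d^2w$. Fourier inversion and the triangle inequality give
\begin{equation}
\|1_Ef_R(z)\|_4\le\frac1{4\pi^2}\int|\hat f(\omega)|\,\big\|1_Ee^{i\re(\bar\omega z)}\big\|_4\,d^2\omega .
\label{eq:fourier}
\end{equation}
To justify this, first convolve $f_R$ with a narrow Gaussian, which makes the transform integrable and reduces its modulus. As the width vanishes, the kernels converge in $L^2$, because $z$ has a density.

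For $|\omega|\ge\lambda_0\ge k$, use $|\hat f|\le\pi R^2$ and Lemma~\ref{lem:wave}. This region contributes at most
\[
\frac{R^2}2F_E(\lambda_0)^{1/4}\int_{\lambda_0}^\infty(\lambda_0/\lambda)^{n/2}\lambda\,d\lambda=\frac{(R\lambda_0)^2}{n-4}F_E(\lambda_0)^{1/4}\le k^2F_E(\lambda_0)^{1/4}.
\]

For $|\omega|<\lambda_0$, compute $\hat f$ in polar coordinates. The function $\sgn\cos k\theta$ has only Fourier modes $|m|\ge k$, with coefficients of modulus at most one. Shifting $\theta$ by $\pm i\delta$ bounds the $m$th coefficient of $e^{-iu\cos(\theta-\theta_0)}$ by $e^{u\sinh\delta-|m|\delta}$. Here $u=|\omega||w|\le(1-\delta)k$, and $(1-\delta)\sinh\delta-\delta\le-\delta^2/2$. Summing over $|m|\ge k$,
\[
|\hat f(\omega)|\le\frac{2\pi R^2}{1-e^{-\delta}}\,e^{-k\delta^2/2}.
\]
The norm in the integrand of Eq.~\eqref{eq:fourier} is at most one, and the region has area $\pi\lambda_0^2$. This gives the second term.
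\end{proof}

\subsection{Covering the strongly overlapping pairs}

For a unit vector $\bm c$, let $S(\bm c)=\{\bm\xi:|(\bm\xi,\bm c)|^2\ge0.243\}$. This cap has measure $\mu=0.757^{\,n-1}$.

\begin{lemma}\label{lem:cover}
For large $n$, there are $Q=\lceil200n\cdot0.7^{-(n-1)}\rceil$ such caps $S_1,\dots,S_Q$ for which the event $W=\bigcup_j\{\bm\xi\in S_j,\ \bm\eta\in S_j\}$ satisfies
\[
\Pr(\{|z_0|\ge5/8\}\setminus W)\le e^{-100n}.
\]
\end{lemma}

\begin{proof}
Fix a pair with $|z_0|\ge5/8$. The caps are invariant under multiplication by phases, so we may take $z_0>0$. Then $\bm\xi=\kappa\bm e+\kappa'\bm e'$ and $\bm\eta=\kappa\bm e-\kappa'\bm e'$, with $\bm e,\bm e'$ orthonormal in $\mathbb C^n$ and $\kappa^2=(1+z_0)/2\ge0.8125$.

For uniform $\bm c$, the event $|(\bm e,\bm c)|^2\ge0.3$ has probability $0.7^{\,n-1}$. Given this event, Markov's inequality yields $|(\bm e',\bm c)|^2\le2/(n-1)$ with probability at least $1/2$. In that case, $|(\bm\xi,\bm c)|$ and $|(\bm\eta,\bm c)|$ are both at least $\sqrt{0.24375}-\sqrt{2/(n-1)}$, which exceeds $\sqrt{0.243}$ for large $n$. Thus $Q$ independent caps all miss the pair with probability at most $e^{-100n}$. Average over pairs, and fix caps that do at least as well as the average.
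\end{proof}

\subsection{The patches}

Let $H=\lceil r/Q\rceil$. By Eq.~\eqref{eq:r}, $Q\le r$ for large $n$, so $r\le QH\le2r$. Give each row a uniform label $a\in\{1,\dots,H\}$ and uniform signs $\varepsilon_{jm}$, for $1\le j\le Q$ and $2\le m\le2H$. Give each column a label $b$ and signs $\tilde\varepsilon_{jm}$ in the same way. All these variables are independent of one another and of the earlier ones. Define
\begin{align}
B_0&=\frac{\re z^k}{|\bm p|^k|\bm q|^k},\\
B_j&=1_{S_j}(\bm\xi)\,1_{S_j}(\bm\eta)\sum_{m=2}^{2H}\varepsilon_{jm}\tilde\varepsilon_{jm}\,4^{2m(a+b)-m^2},\qquad1\le j\le Q .
\end{align}
Expanding $z^k$ into monomials writes $B_0$ as a sum of $r$ products of a real row function and a real column function. Each $B_j$ is a sum of fewer than $2H$ such products. For any $\Lambda$, the kernel $B=B_0+\sum_{j\ge1}\Lambda^jB_j$ therefore equals $\bm u(\rho)\cdot\bm v(\chi)$ in dimension
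\[
M_0=5r .
\]

The exponent in $B_j$ is $(a+b)^2-(m-a-b)^2$. Since $2\sum_{d\ge1}4^{-d^2}<2/3$, the term $m=a+b$ determines the sign, and $|B_j|$ lies between two positive constants on its support. Also, $|B_0|\le1$ and $B_0\ne0$ almost surely. For large $\Lambda$, the kernel $A=\sgn B$ is consequently
\begin{equation}
A=\begin{cases}\varepsilon_{j,a+b}\,\tilde\varepsilon_{j,a+b}&\text{on }W,\\ \sgn\re z^k&\text{off }W,\end{cases}
\end{equation}
where $j$ is the largest index with $\bm\xi,\bm\eta\in S_j$.

To evaluate $\|A1_W\|_4^4$, average Eq.~\eqref{eq:norm} over the signs first. The result vanishes unless all four row--column pairs lie in $W$ and have the same index $(j,a+b)$. This requires $a=a'$, $b=b'$, and $\bm\xi,\bm\xi',\bm\eta,\bm\eta'\in S_j$ for some $j$. Hence
\begin{equation}
r^2\|A1_W\|_4^4\le\frac{r^2Q\mu^4}{H^2}\le Q^3\mu^4\le n^{\mathcal O(1)}\,0.958^n,
\label{eq:top}
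\end{equation}
using $0.757^4/0.7^3<0.958$.

\subsection{Combining the estimates}

For the $625$ values $s=0,\delta,\dots,624\delta$, let $E_s=\{s\le|z_0|<s+\delta\}\setminus W$. Then
\begin{equation}
A=A1_W+\sum_s1_{E_s}f_{s+2\delta}(z)+\mathcal E .
\label{eq:split}
\end{equation}
The remainder obeys $|\mathcal E|\le1$ and vanishes outside the two exceptional events of Eq.~\eqref{eq:noise} and Lemma~\ref{lem:cover}. Thus $\|\mathcal E\|_4^4\le16e^{-124n}$, and $r^2\|\mathcal E\|_4^4\le e^{-n}$ by Eq.~\eqref{eq:r}.

Apply Lemma~\ref{lem:shell} with $R=s+2\delta$ and $\Pr(E_s)\le(1-s^2)^{n-1}$. Its second term is negligible, because $k\delta^2/2=5\cdot10^5n$. Equation~\eqref{eq:r} gives, for large $n$,
\begin{equation}
r^2\|1_{E_s}f_{s+2\delta}(z)\|_4^4\le n^{\mathcal O(1)}\left[(1+10^{-5})\,\frac{4(1-s^2)(s+2\delta)^2}{(1-\delta)^2}\right]^n+e^{-n}.
\end{equation}
The bracket increases on $[0,5/8]$, since $1-2s^2-2\delta s>0$ there. At $s=5/8$, it is less than $0.961$. Together with Eq.~\eqref{eq:top}, the triangle inequality in Eq.~\eqref{eq:split} yields
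\[
M_0^2\|A\|_4^4\le n^{\mathcal O(1)}\,0.961^n .
\]
Now $M_0\le10e^{28.64n}$, and $\ln(1/0.961)>0.0397>28.64/750$. For large $n$, we conclude that $\|A\|_4^4<M_0^{-2-1/750}$.

Finally, sample $T$ independent rows and $T$ independent columns. Almost surely, no entry of $B$ vanishes. Separating the terms with a repeated row or column shows that the sampled sign matrix has expected fourth power of the norm at most $\|A\|_4^4+2/T$. For large $T$, some outcome has the required bound. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:net}

\subsection{The target pattern}

Fix one example from Theorem~\ref{thm:sign}, with $M_0\ge2^{10}$, and put $\gamma=2+1/750$. Given $N$, let $P$ be the least odd integer with $M_0^{\gamma P}\ge N\ln N$. Then $P=\mathcal O(\ln N)$ and
\begin{equation}
M_0^P\le M_0^2(N\ln N)^{1/\gamma},\qquad N':=N-P(T+2)-(2M_0)^P=(1-o(1))N .
\label{eq:sizes}
\end{equation}
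Take as states all products $\bm V=\bm v_{t_1}\otimes\dots\otimes\bm v_{t_P}$, with equal weights. Draw $N'$ independent vectors $\bm U_i$ uniformly from the corresponding products of the $\bm u$'s, and put
\[
C^\star_{ij}=\E_{\bm V}\left[\sgn(\bm U_i\cdot\bm V)\sgn(\bm U_j\cdot\bm V)\right].
\]
Both signs and the norm \eqref{eq:norm} are multiplicative under tensor products. Hence $\E(C_{ij}^\star)^2\le1/(N\ln N)$ for $i\ne j$. We fix an outcome with
\begin{equation}
C^\star_{ii}=1,\qquad\|\bm C^\star\|_F^2\le N+N/\ln N .
\label{eq:target}
\end{equation}

\subsection{Four populations}

The network has four populations, each driving the next. We describe the last three by their steady responses and then account for the dynamics.

\emph{Oscillators.} There are $P$ pairs of neurons, each with coupling matrix $\left(\begin{smallmatrix}1+\nu&-b\\b&1+\nu\end{smallmatrix}\right)$ for its own $b>0$. With $\zeta=x_1+ix_2$ and $\phi(x)=x-\pi x^3/12+\mathcal O(x^5)$,
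\[
\dot\zeta=(\nu+ib)\zeta-\frac\pi{48}(1+\nu+ib)\left(3|\zeta|^2\zeta+\bar\zeta^3\right)+\mathcal O(|\zeta|^5).
\]
At $\nu=0$, the resonant cubic coefficient has real part $-\pi/16$, so there is a supercritical Hopf bifurcation. For small $\nu>0$, a hyperbolic attracting cycle exists, with
\[
\zeta=4\sqrt{\nu/\pi}\,\left[e^{i\theta}+o(1)\right],\qquad\dot\theta=\Omega=b+o(1)
\]
as $\nu\to0$, uniformly for $b\in[b_0,2b_0]$. The frequency $\Omega$ is continuous in $b$, so its range contains an interval. We choose the $P$ frequencies to be rationally independent. The phases $\theta_1,\dots,\theta_P$ then equidistribute on the torus.

\emph{Timing neurons.} Each oscillator drives $T$ neurons. Linear combinations of its two activations supply the inputs $G_1[\sin(\theta_j-\pi(t-1)/T)+o(1)]$, for $t=1,\dots,T$. For large $G_1$, the responses approach $h_t(\theta_j)=\sgn\sin(\theta_j-\pi(t-1)/T)$, except on a set of phases of small measure. The $h_t$ span all functions that are constant on the $2T$ equal arcs and change sign under $\theta\mapsto\theta+\pi$. Indeed, $h_t-h_{t+1}$ and $h_T+h_1$ are each supported on one pair of opposite arcs. A linear readout of these neurons therefore approximates the function $\bm v(\theta_j)$ that equals $\bm v_t$ on arc $t$ and $-\bm v_t$ on the opposite arc.

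\emph{Multipliers.} We use the product identity of Ref.~\cite{lin}, which follows from Taylor expansion:
\begin{equation}
\sum_{\bm s\in\{\pm1\}^P}s_1\cdots s_P\;\phi\Big(\epsilon\sum_js_jy_j\Big)=(2\epsilon)^P\phi^{(P)}(0)\,y_1\cdots y_P+\mathcal O(\epsilon^{P+2}).
\end{equation}
Here $\phi^{(P)}(0)\ne0$ because $P$ is odd. Assign $2^P$ neurons to each of the $M_0^P$ coordinates of $\bm V(\bm\theta)=\bm v(\theta_1)\otimes\dots\otimes\bm v(\theta_P)$, with $y_j$ the readout of the relevant coordinate of $\bm v(\theta_j)$. As $\epsilon\to0$, linear readouts of the multipliers approximate $\bm V(\bm\theta)$, while their own activations tend to zero.

\emph{Output neurons.} The remaining $N'$ neurons receive $G_2\,\bm U_i\cdot\bm V(\bm\theta)$, formed from these $M_0^P$ readouts.

\subsection{Rank and dimension}

The rows of $\bm J$ for the first three populations are supported on the $P(T+2)$ oscillator and timing neurons. The rows for the output neurons are combinations of $M_0^P$ readouts. By Eq.~\eqref{eq:sizes} and $\gamma>2.001$,
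\[
\operatorname{rank}\bm J\le M_0^P+P(T+2)\le N^{1/2.001}
\]
for large $N$.

For uniform phases, $\bm V(\bm\theta)$ has the target distribution up to an overall sign, which does not affect covariances. With $N$ fixed, choose $G_2$ large, then $\epsilon$ small, then $G_1$ large. The covariance of the steady output responses, averaged over the torus, can thereby be made arbitrarily close to $\bm C^\star$.

These responses are now fixed Lipschitz functions of $\bm\theta$. If $(1+\partial_t)x=F(\bm\theta(t))+o(1)$ with $F$ Lipschitz, then $x-F(\bm\theta(t))=\mathcal O(b_0)+o(1)$ after a transient. Apply this to the three driven populations in turn. Choosing $b_0$ small and then $\nu$ small makes the actual activations uniformly close to the steady responses. The oscillator cycles attract with asymptotic phase, and each driven neuron is a stable linear filter of upstream activity. The network therefore has an attracting quasiperiodic torus, and its time averages are the same for all initial conditions whose oscillator components lie in the basins of their cycles.

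We may thus arrange that the output covariance satisfies $\|\bm C_{\rm out}-\bm C^\star\|_F\le1$, and that the covariance of all other neurons satisfies $\tr\bm C_{\rm aux}\le P(T+2)+1=\mathcal O(\ln N)$. Write the squared Frobenius norm of the cross block as the two-time average $\avg{(\bm\phi_{\rm out}\cdot\bm\phi'_{\rm out})(\bm\phi_{\rm aux}\cdot\bm\phi'_{\rm aux})}$. By Cauchy--Schwarz, it is at most $\|\bm C_{\rm out}\|_F\|\bm C_{\rm aux}\|_F$. Equation~\eqref{eq:target} then gives
\[
\|\bm C\|_F\le\|\bm C_{\rm out}\|_F+\tr\bm C_{\rm aux}\le(1+o(1))\sqrt N,\qquad\tr\bm C=(1-o(1))N .
\]
Hence $C^\phi(0)\to1$ and $\PR^\phi\to1$. \qed

\end{document}
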